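\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\bs{x}}
\newcommand{\p}{\bs{p}}
\newcommand{\q}{\bs{q}}

\begin{document}

\begin{flushleft}
{\LARGE A Lagrange Formula for Feedforward ReLU Networks}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
This paper gives a short proof of the main theorem of \citet{Huang2022}, that every multi-dimensional discrete piecewise linear function is realized by a sufficiently deep and wide feedforward ReLU network. The network is written down by one formula, an analogue of Lagrange's interpolation formula, and is checked by substitution. There is no direction, ordering or scale to choose, and no equation to solve. Independent supplements reduce the network to one hidden layer with one unit per point, make all weight matrices of full rank, and realize linear components on whole regions.

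\section{Introduction}
A basic question about a network architecture is whether it can fit given data exactly. Theorem 10 of \citet{Huang2022} answers it for deep ReLU networks with several outputs: if the hidden layers are wider than the input, and the depth and widths are sufficiently large, any discrete piecewise linear function can be realized. Its proof divides the domain recursively, carries the parts through the layers by affine transforms, and then extends the construction to wider layers and more outputs. The purpose of this paper is to obtain the theorem from a single identity.

\subsection{Methods of Interpolation}
The domain of a discrete piecewise linear function is finite, so the theorem concerns finite interpolation. Two known methods already give much shorter proofs than the original one.

The first is \textsl{projection}. One shows that some linear functional is injective on the data, sorts the projected points, places thresholds among them, and solves a triangular system or telescopes the successive slopes. See theorem 1 of \citet{Zhang2017} and section 3.5 of \citet{DeVore2021}. This is still the usual proof. It is used for arbitrary depth in appendix A of \citet{Langer2026}, and for vector values in lemma 23 of \citet{Akman2026}.

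The second is \textsl{localization}. One encloses each point in a polytope that excludes the others, builds a bump on it with two hidden layers, and makes the bump steep enough. For threshold units, the nearest-neighbor and Voronoi networks of \citet{Murphy1990} and \citet{Bose1993} form such cells from hyperplanes between pairs of points. For ReLUs, see \citet{An2015} and proposition 3.1 of \citet{Lee2024}, where a constant minus a sum of ReLUs detects a polytope. The shortest version that we know is the folklore bump $\max(0,1-\|\x-\p\|_1/\delta)$, with $\delta$ the least $\ell^1$ distance between data points.

Localization is the closest earlier work, and we borrow from it both the pairwise hyperplanes and the subtraction of a sum of ReLUs from a constant. Our contribution is to place and normalize the hyperplanes as in the factors of Lagrange's polynomials. The enclosing and the steepening then become unnecessary.

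\subsection{Evaluation of the Proof}
The table lists what each proof must supply before its network is determined, for $\nu$ points of $\R^n$. All of them reach greater depths by the same standard copying of layers.

\begin{center}
\begin{tabular}{l p{6.8cm} l}
\hline
Proof & Auxiliary steps & Hidden widths\\
\hline
Projection & existence of an injective direction; sorting and thresholds; a triangular system & $\nu$\\
Localization & a separation scale; an expression of the bump by ReLUs & $2n\nu,\ \nu$\\
Section 3 & none & $\nu(\nu-1),\ \nu$\\
Section 4 & induction on a point of largest norm & $\nu$\\
\hline
\end{tabular}
\end{center}

Since the known proofs are short, the gain lies in the steps removed rather than in pages, and it is smaller against the folklore bump than against projection. The price is a wider first layer. The main theorem permits this, and section 4 shows how to avoid it, still without a projection.

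\subsection{Arrangements and Contributions}
Section 2 fixes the notation. Section 3 is the complete proof of the main theorem (theorem 1), and uses no cited result and nothing from the later sections.

Section 4 treats three-layer networks and smaller widths (theorem 2). Section 5 recovers two further features of the solutions of \citet{Huang2022}: weight matrices of full rank (proposition 1) and interpolation of whole subdomains (proposition 2). Section 6 is a discussion.

\section{Preliminaries}
\subsection{Notation of Architectures}
We keep the notation of \citet{Huang2022}. The function $\sigma(t)=\max(0,t)$ acts on vectors entry by entry.

\begin{dfn}
A network $n^{(1)}\prod_{j=1}^{d}m_j^{(1)}\mu'^{(1)}$ has input $\x^{(0)}=\x\in\R^n$, hidden layers
\begin{equation}
\x^{(j)}=\sigma\big(\bs{W}_j\x^{(j-1)}+\bs{b}_j\big)\in\R^{m_j},\qquad j=1,\dots,d,
\end{equation}
and linear output $\bs{V}\x^{(d)}\in\R^{\mu}$. Without the prime on $\mu$, the output is $\sigma(\bs{V}\x^{(d)}+\bs{c})$. When $d=1$, it is called a three-layer network.
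\end{dfn}

\begin{dfn}
A multi-dimensional discrete piecewise linear function is a map
\begin{equation}
f: D\to\R^{\mu},
\end{equation}
where $D\subset\R^n$ is a disjoint union of finite sets $D_1,\dots,D_k$, and $f$ agrees with an affine map on each $D_i$. A network realizes $f$ if, for some values of its parameters, its output is $f(\x)$ at every $\x\in D$.
\end{dfn}

\subsection{Several Notes}
\begin{itemize}
\item[1.] We write $\nu=|D|\ge1$, and $\|\cdot\|$ is the Euclidean norm. Widths are positive integers, and an empty sum is zero.
\item[2.] The subdomains may be single points, so every map from a finite subset of $\R^n$ to $\R^\mu$ is of the form of equation 2.2.
\item[3.] Theorem 10 of \citet{Huang2022} is printed without the prime, while lemma 11 there, from which it is deduced, has the prime. A ReLU output is never negative, so the unprimed form requires $f\ge0$ entrywise. We prove the primed form for every $f$ and the unprimed form for every $f\ge0$.
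\end{itemize}

\section{Deep-Layer Network}
\subsection{Main Result}
\begin{thm}
Let $d\ge2$, $m_1\ge\nu(\nu-1)$, and $m_j\ge\nu$ for $j\ge2$. Then network $n^{(1)}\prod_{j=1}^{d}m_j^{(1)}\mu'^{(1)}$ realizes any function $f$ of equation 2.2. If $f\ge0$, so does $n^{(1)}\prod_{j=1}^{d}m_j^{(1)}\mu^{(1)}$.
\end{thm}
\begin{proof}
For $\p\in D$, put
\begin{equation}
L_{\p}(\x)=\sigma\Bigg(1-\sum_{\q\in D\setminus\{\p\}}\sigma\bigg(\frac{(\q-\p)^T(\x-\p)}{\|\q-\p\|^2}\bigg)\Bigg).
\end{equation}
At $\x=\p$, every term of the sum is $0$, so $L_{\p}(\p)=1$. At any other point $\q$ of $D$, the term indexed by $\q$ is $1$ and no term is negative, so $L_{\p}(\q)=0$. Hence
\begin{equation}
f(\x)=\sum_{\p\in D}f(\p)L_{\p}(\x)\qquad\text{for all }\x\in D.
\end{equation}

The right side is a network: the $\nu(\nu-1)$ inner ReLUs form the first layer, the $\nu$ functions $L_{\p}$ form the second, and the vectors $f(\p)$ are the output weights. Since $\sigma(t)=t$ for $t\ge0$, each further hidden layer can copy the values $L_{\p}$ with weight $1$, and a ReLU output leaves a nonnegative $f$ unchanged. Set all remaining parameters to $0$.
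\end{proof}

\begin{rmk}
This is theorem 10 of \citet{Huang2022}, with explicit thresholds that depend only on $\nu$ and without the hypothesis $m_j>n$. Every choice of depth and widths above the thresholds is allowed. In particular, nondecreasing widths give theorem 5 and lemma 11 of that paper. The hidden layers depend only on $D$, so all $\mu$ outputs share them.
\end{rmk}

\subsection{Interpretation of the Formula}
Denote the fraction in equation 3.1 by $t_{\p\q}(\x)$. It is the affine coordinate along the line through $\p$ and $\q$ that is $0$ at $\p$ and $1$ at $\q$. When $n=1$, Lagrange's basis polynomial is $\prod_{\q\ne\p}(1-t_{\p\q})$. Interpolation uses only two properties of this product: it is $1$ when all the $t_{\p\q}$ are $0$, and it is $0$ when one of them is $1$. The expression $\sigma(1-\sum_{\q\ne\p}\sigma(t_{\p\q}))$ has the same two properties.

\medskip
\noindent\textbf{Example}. For $D=\{0,1,3\}\subset\R$, the basis function of the point $1$ is
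\[
L_1(x)=\sigma\Big(1-\sigma(1-x)-\sigma\big(\tfrac{x-1}{2}\big)\Big),
\]
whose values at $0$, $1$ and $3$ are $0$, $1$ and $0$.

\begin{rmk}
The parameters in equation 3.1 are fixed rational functions of the points, defined whenever the points are distinct. The projection method cannot be put in such a form when $n\ge2$ and $\nu\ge3$, because its direction cannot even be chosen continuously. Indeed, the space of $\nu$-tuples of distinct points of $\R^n$ is connected, so a continuous choice of injective direction would always arrange the projections in the same order. But if the first three points are collinear, the middle one projects between the other two, and any of the three can be the middle one.
\end{rmk}

\section{Three-Layer Network}
Theorems 2 and 3 of \citet{Huang2022} use one hidden layer of $\nu(n+1)$ units. We obtain them with $\nu$ units, the count of \citet{Zhang2017}, by adding one point at a time as in Newton's form of interpolation. This scheme is old. It underlies \citet{HuangHuang1991}, the triangular matrix of \citet{Zhang2017}, and the distinguishable data sets of \citet{Huang2022}. We shorten it by a standard fact of convex geometry: a point of largest norm is cut off from the others by a hyperplane whose normal is the point itself.

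\begin{lem}
For any set $D$ of $\nu$ points of $\R^n$, there are $\nu$ units $u_i(\x)=\sigma(\bs{w}_i^T\x+b_i)$ such that every $f:D\to\R^\mu$ equals $\sum_{i=1}^{\nu}\bs{a}_iu_i$ on $D$ for some $\bs{a}_i\in\R^\mu$.
\end{lem}
\begin{proof}
For $\nu=1$, take the constant unit $\sigma(1)$. For $\nu>1$, let $\p\in D$ have the largest norm. Every other $\q\in D$ satisfies
\begin{equation}
2\p^T(\p-\q)=\|\p-\q\|^2+\|\p\|^2-\|\q\|^2>0.
\end{equation}
So the unit $u(\x)=\sigma(\p^T\x-\max_{\q\in D\setminus\{\p\}}\p^T\q)$ is positive at $\p$ and zero on $D\setminus\{\p\}$. Adjoin it to the $\nu-1$ units given by induction for $D\setminus\{\p\}$. If $F$ is a combination of those units that equals $f$ on $D\setminus\{\p\}$, then $F+(f(\p)-F(\p))\,u/u(\p)$ equals $f$ on $D$.
\end{proof}

\begin{thm}
Both conclusions of theorem 1 hold whenever $d\ge1$ and $m_j\ge\nu$ for all $j$.
\end{thm}
\begin{proof}
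Put the units of lemma 1 in the first layer, copy their values through the later hidden layers, and use the $\bs{a}_i$ as output weights. Set all remaining parameters to $0$. A ReLU output again leaves a nonnegative $f$ unchanged.
\end{proof}

\begin{rmk}
Equal widths give corollaries 10 and 11 of \citet{Huang2022} at every depth. For linear outputs, no threshold below $\nu$ works for all $\mu$: if $f$ maps $D$ onto a basis of $\R^\nu$, then $\bs{V}$ has rank $\nu$, and so $m_d\ge\nu$.
\end{rmk}

\section{Solution Generalization}
\subsection{Rank of Weight Matrices}
The solutions above have many zero weights, whereas \citet{Huang2022} adopts the convention that weight matrices have full rank. A perturbation meets this convention.

\begin{prp}
Under the hypotheses of theorem 1 or 2, there is a nonempty open set $U$ of hidden-layer parameters, at each point of which every $f:D\to\R^\mu$ is realized by a choice of the linear output weights. If also $m_d\ge\nu+\mu$, there is a solution in which all weight matrices have full rank and no hidden weight is zero. The same holds for a ReLU output when $f\ge0$.
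\end{prp}
\begin{proof}
Form the matrix whose columns are the vectors $\x^{(d)}$ for $\x\in D$. Let $\bs{H}$ consist of the $\nu$ rows belonging to the units used in the construction, and let $\bs{H}'$ consist of the other rows. At the constructed parameters, $\bs{H}$ is invertible, because its rows span all real functions on $D$. Since $\bs{H}$ is continuous in the parameters, the set $U$ where $\det\bs{H}\ne0$ is open and nonempty.

Let $\bs{Y}$ have the columns $f(\x)$, and split $\bs{V}=[\bs{V}_1,\bs{V}_2]$ according to the rows of $\bs{H}$ and $\bs{H}'$. At any point of $U$ and for any $\bs{V}_2$, the choice
\begin{equation}
\bs{V}_1=(\bs{Y}-\bs{V}_2\bs{H}')\bs{H}^{-1}
\end{equation}
realizes $f$. Matrices of full rank with no zero entry are dense, so $U$ contains a point at which all the $\bs{W}_j$ are of this kind. If $m_d\ge\nu+\mu$, take $\bs{V}_2$ of rank $\mu$. For a ReLU output, take $\bs{c}=\bs{0}$.
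\end{proof}

\subsection{Linear Components on Regions}
Lemma 6 of \citet{Huang2022} interpolates a subdomain as a whole when an open convex polytope separates it from the others. Equation 3.1 adapts to this case if its leading $1$ is replaced by $\hat{\x}=[\x^T,1]^T$. Switching units off by negative weights in this way is the idea of the interference-avoiding principle of that paper.

\begin{prp}
Let $K_1,\dots,K_k\subset\R^n$ be compact. Suppose that each $K_i$ lies in an intersection $P_i$ of $r_i$ open halfspaces, and that $P_i$ meets no other $K_j$. Let $\bs{A}_1,\dots,\bs{A}_k$ be $\mu\times(n+1)$ matrices. If $d\ge2$, $m_1\ge n+\sum_ir_i$, and $m_j\ge k(n+1)$ for $j\ge2$, then network $n^{(1)}\prod_{j=1}^{d}m_j^{(1)}\mu'^{(1)}$ can output $\bs{A}_i\hat{\x}$ for all $i$ and all $\x\in K_i$.
\end{prp}
\begin{proof}
After an affine change of the input, which is absorbed by the first layer, all the $K_i$ lie in $[0,1]^n$. Write $P_i=\{\x: h_{is}(\x)<0,\ s=1,\dots,r_i\}$ with $h_{is}$ affine. By compactness, there is $\varepsilon>0$ such that $h_{is}\le-\varepsilon$ on $K_i$ for all $i$ and $s$. Then $g_i=\sum_s\sigma(1+h_{is}/\varepsilon)$ is $0$ on $K_i$, and is at least $1$ outside $P_i$, hence on every other $K_j$.

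Let $\bs{1}\in\R^{n+1}$ be the vector of ones. The entries of $\hat{\x}$ lie in $[0,1]$, so $\sigma(\hat{\x}-g_i(\x)\bs{1})$ is $\hat{\x}$ on $K_i$ and $\bs{0}$ on every other $K_j$. Thus the required function is
\begin{equation}
\sum_{i=1}^{k}\bs{A}_i\,\sigma\big(\hat{\x}-g_i(\x)\bs{1}\big).
\end{equation}
The first layer computes $\sigma(\x)=\x$ and the terms of the $g_i$. The second computes the $k(n+1)$ ReLUs of equation 5.2, and the later hidden layers copy them.
\end{proof}

\begin{rmk}
Take the $K_i$ to be small closed cubes centered at the points of $D$, inside pairwise disjoint open cubes $P_i$. Then any function of equation 2.2 is realized by a network that agrees with the prescribed affine map on a neighborhood of each subdomain.
\end{rmk}

\section{Discussion}
The main theorem follows from equation 3.1, in which each layer has a plain role. The first layer compares the input with each ordered pair of data points, the second identifies which data point the input is, and the output weights store the values. Further layers only copy.

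These results concern the existence of solutions. They do not say which solution training finds, and we have not reproved the statements of \citet{Huang2022} on region counts or embedded data, which the present proof does not need.

\end{document}
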